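\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[numbers]{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\TV}{D_{\mathrm{TV}}}
\newcommand{\ip}[2]{\left\langle #1,\, #2\right\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Un}{\mathrm{U}}
\newcommand{\BH}{\mathrm{BH}}
\newcommand{\stay}{\mathsf{stay}}
\newcommand{\go}{\mathsf{go}}
\newcommand{\drop}{\mathsf{drop}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}~~}

\title{Policy Improvement with Stale Advantages:\\ A Short Proof and the Correct Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When Proximal Policy Optimization (PPO) reuses data from a window of past iterations, it can also reuse the advantages computed at collection time. Montenegro et al.\ (2026) support this practice with two policy improvement lower bounds, one for \emph{uniform} and one for \emph{balance-heuristic} importance weights. We derive bounds of both kinds from a one-line identity, using only the Bellman equations and H\"older's inequality. One constant has to change. As printed, both bounds are false at the usual discount factors: they charge order $(1-\gamma)^{-1}$ for stale advantages, whereas order $(1-\gamma)^{-3}$ is necessary. For this penalty, our uniform bound has the optimal constant, and our balance-heuristic bound has a maximum over the window in place of a sum. No other penalty is larger than printed. We also show that the printed statements are valid exactly for $\gamma\le 1-1/\sqrt2$ and $\gamma\le 0.355\ldots$, respectively, and we prove them unchanged on those ranges.
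\end{abstract}

\section{Introduction}\label{sec:intro}

Many \emph{policy optimization} methods, including TRPO~\citep{trpo} and PPO~\citep{ppo}, are motivated by a \emph{policy improvement lower bound}. Such a bound says that a target policy gains at least a surrogate objective, which can be estimated from data, minus a penalty for moving away from the policy that collected the data~\citep{kakade,pirotta,cpo}. The usual derivation has two stages. The \emph{performance difference lemma}~\citep{kakade} expresses the gain through the state occupancy of the target. A perturbation estimate then replaces that occupancy with one from which samples are available.

Several works adapt this scheme to \emph{sample reuse}. \citet{geppo} let the samples come from a window of past policies, while keeping the advantage function of the current policy. \citet{hp3o} obtain similar bounds for trajectories drawn from a replay buffer. In offline learning, \citet[Theorem~4]{bppo} study the error made by substituting the advantage of the behavioral policy for the current one. Most recently, \citet{source} state two bounds in which every sample keeps the \emph{stale advantage} of the policy that collected it. The first uses uniform weights and the second uses the \emph{balance heuristic} (BH) of \citet{veach}.

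These two bounds are the main theoretical results of~\citep{source}, and we know of no other derivation of them. The proof of the first combines the performance difference lemma, the perturbation argument of~\citep{cpo,geppo}, and a lemma on stale advantages. The proof of the second also constructs an auxiliary policy whose occupancy is the average over the window, compares it with the mixture policy, and makes two further changes of measure. The lemma on stale advantages loses two factors of $(1-\gamma)^{-1}$, and both theorems inherit the loss. \emph{The printed statements are false for general $\gamma$, so we prove them with one constant corrected, and as printed for every $\gamma$ at which they are valid.}

\head{Original Contribution.}Our argument never introduces the occupancy of the target. It applies the flow equation of each behavioral policy to a single function, the difference between the target and current value functions. This gives an exact formula for the gain, whose on-policy case is due to \citet[Lemma~5]{tomczak}. From that formula we obtain the following results.
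\begin{itemize}[leftmargin=*,itemsep=1pt]
\item \textbf{Uniform Sample Reuse.} The uniform bound follows by estimating the two terms of the formula. No performance difference lemma or occupancy perturbation bound is invoked (Section~\ref{sec:u}).
\item \textbf{BH-Corrected Sample Reuse.} The BH bound follows by averaging the same formula and centering the occupancies. No auxiliary policy is needed (Section~\ref{sec:bh}).
\item \textbf{Counterexamples and Sharpness.} Instances with at most four states show that the correction is necessary. Together with our bounds, they give the exact range of validity of each printed statement (Section~\ref{sec:counter}).
\end{itemize}
Appendix~\ref{apx:proofs} contains the entire proof of the two bounds. Appendix~\ref{apx:sharp} is needed only for the optimal constants and the exact ranges.

\section{Preliminaries}\label{sec:prelim}

\head{Notation.}Functions are bounded and measurable, and $\norm{\cdot}$ is the supremum norm. We identify measures with their densities with respect to a reference measure. For finite measures, we write $\ip{\mu}{u}=\int u\,\mathrm d\mu$ and $\TV(\mu,\nu)=\frac12\int|\mu-\nu|$. H\"older's inequality reads
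\begin{equation}\label{eq:holder}
|\ip{\mu-\nu}{u}|\le 2\norm{u}\,\TV(\mu,\nu).
\end{equation}

\head{Markov Decision Processes.}We consider an infinite-horizon Markov decision process (MDP) with measurable state and action spaces, transition kernel $p$, initial distribution $\rho$, reward $r$ with $\norm r\le R$, and discount factor $\gamma\in[0,1)$.\footnote{A finite horizon $T$ is also admitted in~\citep{source}. That case reduces to ours by including the time in the state and adding an absorbing state with zero reward. If one instead uses $T$-step advantages at every time, the bounds fail even without sample reuse. For example, take $T=2$, and let a forced first step lead to a choice between the reward streams $(\gamma,0,\dots)$ and $(0,1,\dots)$. All two-step advantages vanish, yet the two returns differ by $\gamma^2$.} Throughout,
\[
h:=\frac1{1-\gamma}.
\]
The kernel and any policy $\beta$ act as averaging operators:
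\[
(pu)(s,a):=\mathbb E_{s'\sim p(\cdot\mid s,a)}[u(s')],\qquad
(\beta f)(s):=\mathbb E_{a\sim\beta(\cdot\mid s)}[f(s,a)].
\]
Neither increases the supremum norm. For two policies, $\TV(\beta,\beta')$ is the function $s\mapsto\TV(\beta(\cdot\mid s),\beta'(\cdot\mid s))$.

\head{Values and Occupancies.}The value, action-value, and advantage functions of $\beta$ are
\[
V^\beta:=\sum_{t\ge0}(\gamma\beta p)^t\beta r,\qquad Q^\beta:=r+\gamma pV^\beta,\qquad A^\beta:=Q^\beta-V^\beta .
\]
Thus $V^\beta=\beta Q^\beta$ and $\beta A^\beta=0$. Moreover, $\norm{V^\beta},\norm{Q^\beta}\le Rh$ and $\norm{A^\beta}\le2Rh$. The expected return is $J(\beta):=\ip{\rho}{V^\beta}$. As in~\citep{source}, the state occupancy $d_\beta$ is \emph{unnormalized}: it is defined by $\ip{d_\beta}{u}:=\sum_{t\ge0}\ip{\rho}{(\gamma\beta p)^tu}$ and has mass $h$. Telescoping this series gives the standard \emph{flow equation} (see, e.g.,~\citep[Lemma~1]{empi}):
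\begin{equation}\label{eq:flow}
\ip{\rho}{u}=\ip{d_\beta}{u-\gamma\beta pu}.
\end{equation}

\section{Policy Improvement under Sample Reuse}\label{sec:reuse}

In this section, we recall the statements of~\citep{source} and then give our bounds for the two weighting schemes.

\head{Reuse Framework.}The window consists of policies $\pi_0,\dots,\pi_{\omega-1}$, where $\pi_0$ is the current one, and $\pi$ is the target.\footnote{Our $\pi$, $\pi_i$, $\omega$, $\rho$, $R$, and $C$ are denoted in~\citep{source} by $\pi_{\theta}$, $\pi_{\theta_{k-i}}$, $\omega_k$, $d_0$, $R_{\max}$, and $C(\theta,\theta_k)$.} We write $V_i$, $Q_i$, $A_i$, and $d_i$ for the quantities associated with $\pi_i$. Sums over $i$ range over the window. Define
\[
\bar\pi:=\frac1\omega\sum_i\pi_i,\qquad \bar d:=\frac1\omega\sum_id_i,\qquad
C:=\norm{\pi A_0},\qquad \delta_i:=\norm{\TV(\pi_0,\pi_i)},
\]
\[
\varepsilon^{\Un}:=\frac1\omega\sum_i\ip{d_i}{\TV(\pi,\pi_i)},\qquad
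\varepsilon^{\BH}:=\ip{\bar d}{\TV(\pi,\bar\pi)},\qquad
\Delta:=\sum_i\TV(\bar d,d_i).
\]
The BH coefficients are $\alpha_i:=\pi_i/(\omega\bar\pi)$, with $\alpha_i:=1/\omega$ where $\bar\pi=0$. They are nonnegative and sum to one. The two surrogate objectives are
\begin{align}
L^{\Un}&:=\frac1\omega\sum_i\ip{d_i}{\pi_i\Big(\frac{\pi}{\pi_i}A_i\Big)}=\frac1\omega\sum_i\ip{d_i}{\pi A_i},\label{eq:LU}\\
L^{\BH}&:=\frac1\omega\sum_i\ip{d_i}{\pi_i\Big(\frac{\pi}{\bar\pi}A_i\Big)}=\sum_i\ip{d_i}{\pi(\alpha_iA_i)}.\label{eq:LBH}
\end{align}
As usual in importance weighting, we assume at each state that $\pi\ll\pi_i$ for all $i$ in~\eqref{eq:LU}, and that $\pi\ll\bar\pi$ in~\eqref{eq:LBH}.

\head{The Printed Bounds.}For a constant $\kappa$, consider the inequalities
\begin{align}
J(\pi)-J(\pi_0)&\ge L^{\Un}-2\gamma h^2C\,\varepsilon^{\Un}-\frac{\kappa}{\omega}\sum_i\delta_i,\tag{U}\label{eq:U}\\
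J(\pi)-J(\pi_0)&\ge L^{\BH}-2\gamma h^2C\,\varepsilon^{\BH}-\kappa\sum_i\delta_i-\Big(4Rh+\frac{2\gamma h^2C}{\omega}\Big)\Delta.\tag{BH}\label{eq:BH}
\end{align}
The theorems in Sections~3.1 and~3.2 of~\citep{source} assert~\eqref{eq:U} and~\eqref{eq:BH}, respectively, with
\[
\kappa=\kappa_0:=4R(1+\gamma)h .
\]
This constant comes from the third lemma of their Appendix~B. Its proof bounds two nested integrals against unnormalized occupancies by the suprema of their integrands. Each step omits the mass $h$. With the masses restored, that argument yields $\kappa=4R(1+\gamma)h^3$.

\subsection{Uniform Sample Reuse}\label{sec:u}

We begin with the surrogate that weights each sample against the policy that collected it.

\begin{restatable}{thr}{uniformBound}\label{thr:u}
For every $\omega\ge1$, every window, and every target $\pi$,
\[
J(\pi)-J(\pi_0)\ge L^{\Un}-2\gamma hC\,\varepsilon^{\Un}-\frac{2R(1+\gamma)h^3}{\omega}\sum_i\delta_i .
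\]
\end{restatable}

We compare this with~\eqref{eq:U} term by term. First, the trust-region penalty is smaller by a factor $h$. It agrees with that of~\citep[Theorem~1]{geppo}, where the occupancies are normalized. Second, the constant for stale advantages is half of what the repaired argument of~\citep{source} gives, and Section~\ref{sec:counter} shows that it is optimal. Third, the theorem implies the printed statement whenever $h^2\le2$ or $\omega=1$.

\subsection{Balance-Heuristic-Corrected Sample Reuse}\label{sec:bh}

With BH weights, the trust region is centered at the mixture $\bar\pi$, and the disagreement $\Delta$ among the occupancies enters the bound.

\begin{restatable}{thr}{bhBound}\label{thr:bh}
For every $\omega\ge1$, every window, and every target $\pi$,
\[
J(\pi)-J(\pi_0)\ge L^{\BH}-2\gamma hC\,\varepsilon^{\BH}-2R(1+\gamma)h^3\max_i\delta_i-\Big(4Rh+\frac{2\gamma hC}{\omega}\Big)\Delta .
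\]
\end{restatable}

First, both terms containing $C$ are smaller than in~\eqref{eq:BH} by a factor $h$. Second, stale advantages cost $\max_i\delta_i$ rather than $\sum_i\delta_i$. The reason is that we use $\sum_i\alpha_i=1$, where~\citep{source} bounds each coefficient separately. Third, the printed statement again follows whenever $h^2\le2$ or $\omega=1$. If the sum is kept, a closer estimate of the same decomposition lowers the constant.

\begin{restatable}{prop}{bhRefined}\label{prop:refined}
Inequality~\eqref{eq:BH} always holds with $\kappa=2R(1+\gamma^2)h^3$.
\end{restatable}

\section{Counterexamples and Sharpness}\label{sec:counter}

We first give a violation of the printed uniform bound that can be checked by hand, and then determine how large $\kappa$ must be.

\head{A Two-State Counterexample.}Let $R=1$ and $\omega=2$. In the initial state $x$, action $\stay$ earns $+1$ and remains in $x$. Action $\drop$ earns $-1$ and enters an absorbing state that pays $-1$ forever, where all policies agree. Let $\pi=\pi_0$ always stay, and let $\pi_1$ drop with probability $\delta$. Then $J(\pi)-J(\pi_0)=0$, $C=0$, and $\delta_1=\delta$, while
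\[
d_1(x)=\frac1{1-\gamma+\gamma\delta},\qquad
V_1(x)=\frac{2(1-\delta)}{1-\gamma+\gamma\delta}-h,\qquad
A_1(x,\stay)=\frac{2\delta}{1-\gamma+\gamma\delta}.
\]
Hence~\eqref{eq:U} with $\kappa=\kappa_0$ asserts that
\[
\frac{2\delta}{(1-\gamma+\gamma\delta)^2}\le\frac{4(1+\gamma)\delta}{1-\gamma}.
\]
For $\gamma=0.9$ and $\delta=0.01$, the left side exceeds $1.68$ and the right side equals $0.76$.

\head{Necessary Constants.}Letting the target move to a state that the window rarely visits gives stronger instances.

\begin{restatable}{prop}{lowerBounds}\label{prop:lower}
Fix $\gamma\in(0,1)$, $R>0$, and $\omega\ge2$. Consider all finite MDPs with these parameters and all policies with full support.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item If~\eqref{eq:U} always holds, then $\kappa\ge2R(1+\gamma)h^3$.
\item If~\eqref{eq:BH} always holds, then $\kappa\ge2R(1+\gamma^2)h^3$ when $\gamma\le\frac12$, and $\kappa\ge2R\big(2+(1+\gamma)h^2+\gamma^2h^3\big)$ when $\gamma\ge\frac12$.
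\end{enumerate}
\end{restatable}

In these instances the gain is zero, and every penalty other than the one containing $\kappa$ is negligible. Reading the occupancies as probability distributions would therefore only divide the lower bounds by $h$. They would remain of order $h^2$, so this change of convention does not rescue $\kappa_0$.

\begin{restatable}{cor}{exactRange}\label{cor:range}
Fix $R>0$ and $\omega\ge2$, and let $\kappa=\kappa_0$. Then~\eqref{eq:U} holds for all MDPs and policies if and only if $\gamma\le1-1/\sqrt2$. Likewise,~\eqref{eq:BH} holds for all MDPs and policies if and only if $\gamma\le\gamma_{\BH}$, where $\gamma_{\BH}=0.355\ldots$ is the unique solution in $(0,1)$ of $1+\gamma^2=2(1+\gamma)(1-\gamma)^2$.
\end{restatable}

\head{Main Takeaways.}The penalty for stale advantages is still independent of the target, which is the property used in~\citep{source} to motivate the two losses. Its coefficient, however, is cubic in the effective horizon $h$. The experimental findings of that paper do not depend on this coefficient.

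\section{Conclusion}\label{sec:conclusion}

One application of the flow equation yields policy improvement bounds with stale advantages for both uniform and BH weights. The bounds correct those of~\citep{source} and are stronger than what the repaired original argument gives. The best constant $\kappa$ is now determined for every $\gamma$ in~\eqref{eq:U}, and for $\gamma\le\frac12$ in~\eqref{eq:BH}. For~\eqref{eq:BH} with $\gamma>\frac12$, we have determined its order $Rh^3$ but not its exact value.

\appendix

\section{Proofs}\label{apx:proofs}

The only lemma we need is the classical contraction estimate for a Bellman residual~\citep{puterman}. Controlling advantages through value functions is also the route taken in~\citep{bppo,source}.

\begin{lemma}\label{lem:res}
For any policies $\beta,\beta'$, the function $u:=V^\beta-V^{\beta'}$ satisfies
\[
A^{\beta'}-A^\beta=u-\gamma pu,\qquad
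\beta A^{\beta'}=u-\gamma\beta pu,\qquad
\norm u\le h\norm{\beta A^{\beta'}}\le2Rh^2\norm{\TV(\beta,\beta')}.
\]
\end{lemma}
\begin{proof}
The first identity follows from the definition of the advantage. Applying $\beta$ to it gives the second, because $\beta A^\beta=0$. Hence $\norm u\le\norm{\beta A^{\beta'}}+\gamma\norm u$, which is the first inequality. For the last one, apply~\eqref{eq:holder} to $\beta A^{\beta'}=(\beta-\beta')Q^{\beta'}$.
\end{proof}

Let $U:=V^\pi-V_0$. Applied to the pairs $(\pi,\pi_0)$ and $(\pi_0,\pi_i)$, the lemma gives
\begin{equation}\label{eq:sizes}
\norm U\le hC,\qquad \norm{A_i-A_0}\le(1+\gamma)\norm{V_0-V_i}\le2R(1+\gamma)h^2\delta_i .
\end{equation}
It also gives $U=\pi A_0+\gamma\pi pU$. Inserting this in the flow equation~\eqref{eq:flow} of $\pi_i$, we obtain the identity behind both theorems:
\begin{equation}\label{eq:key}
\boxed{\;J(\pi)-J(\pi_0)=\ip{d_i}{U-\gamma\pi_ipU}=\ip{d_i}{\pi A_0}+\gamma\ip{d_i}{(\pi-\pi_i)pU}.\;}
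\end{equation}
Since $\gamma pU=Q^\pi-Q_0$, the case $i=0$ is the identity of~\citep[Lemma~5]{tomczak}.

\uniformBound*
\begin{proof}
By~\eqref{eq:sizes}, and because $d_i$ has mass $h$, the first term on the right of~\eqref{eq:key} is at least $\ip{d_i}{\pi A_i}-2R(1+\gamma)h^3\delta_i$. By~\eqref{eq:holder} and~\eqref{eq:sizes}, the second is at least $-2\gamma hC\ip{d_i}{\TV(\pi,\pi_i)}$. Average over $i$.
\end{proof}

\bhBound*
\begin{proof}
Let $g_i:=\pi(\alpha_iA_i)+\frac\gamma\omega\pi_ipU$. Averaging~\eqref{eq:key} over $i$ and subtracting~\eqref{eq:LBH} gives the first line below. Writing $d_i=\bar d+(d_i-\bar d)$ and using $\sum_i\alpha_i=1$ gives the second:
\begin{align}
J(\pi)-J(\pi_0)-L^{\BH}
&=\ip{\bar d}{\pi A_0+\gamma\pi pU}-\sum_i\ip{d_i}{g_i}\nonumber\\
&=\gamma\ip{\bar d}{(\pi-\bar\pi)pU}
-\Big\langle\bar d,\,\pi\sum_i\alpha_i(A_i-A_0)\Big\rangle
-\sum_i\ip{d_i-\bar d}{g_i}.\label{eq:decomp}
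\end{align}
Note that $\norm{g_i}\le2Rh+\gamma hC/\omega$. By~\eqref{eq:holder} and~\eqref{eq:sizes}, the three terms of~\eqref{eq:decomp} have absolute value at most
\[
2\gamma hC\,\varepsilon^{\BH},\qquad 2R(1+\gamma)h^3\max_i\delta_i,\qquad \Big(4Rh+\frac{2\gamma hC}{\omega}\Big)\Delta,
\]
respectively.
\end{proof}

\section{Proofs of the Sharpness Results}\label{apx:sharp}

\subsection{The Refined BH Constant}

\bhRefined*
\begin{proof}
Theorem~\ref{thr:bh} covers $\omega=1$, so let $\omega\ge2$. Put $M_i:=2Rh^2\delta_i$, and relabel the past policies so that $M_1$ is the largest. We bound the parts of~\eqref{eq:decomp} that contain $U$ as before. It then suffices to prove
\[
\underbrace{\Big\langle\bar d,\,\pi\sum_i\alpha_i(A_i-A_0)\Big\rangle}_{=:\,\mathsf X}
+\underbrace{\sum_i\ip{d_i-\bar d}{\pi(\alpha_iA_i)}}_{=:\,\mathsf Y}
\le(1+\gamma^2)h\sum_iM_i+4Rh\Delta .
\]

\emph{The term $\mathsf Y$.}~~At each state, the densities $d_i-\bar d$ sum to zero, so $\max_i|d_i-\bar d|\le\frac12\sum_i|d_i-\bar d|$. Also, $\sum_i|\pi(\alpha_iA_i)|\le2Rh$. Integrating the product gives $\mathsf Y\le2Rh\Delta$.

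\emph{The term $\mathsf X$.}~~As in the simulation lemma~\citep{kearns}, we separate the change of rewards from the change of transitions. Let $\widetilde V:=\sum_{t\ge0}(\gamma\pi_1p)^t\pi_0r$ and $Z:=V_0-\widetilde V$. Then
\[
\widetilde V-V_1=\sum_{t\ge0}(\gamma\pi_1p)^t(\pi_0-\pi_1)r,\qquad
Z-\gamma\pi_1pZ=\gamma(\pi_0-\pi_1)pV_0,\qquad
\ip\rho Z=\ip{d_0-d_1}{\pi_0r}.
\]
By~\eqref{eq:holder} and $\TV(d_0,d_1)\le\Delta$, these identities imply, respectively,
\[
\norm{\widetilde V-V_1}\le(1-\gamma)M_1,\qquad \norm Z\le\gamma M_1,\qquad \ip\rho Z\le2R\Delta .
\]
Lemma~\ref{lem:res} gives $\norm{V_0-V_1}\le M_1$ and
\[
A_1-A_0=Z+(\widetilde V-V_1)-\gamma p(V_0-V_1)\le Z+M_1 .
\]
For $i\ne1$, we use~\eqref{eq:sizes}, then $M_i\le M_1$, and then $Z\ge-\gamma M_1$:
\[
A_i-A_0\le(1+\gamma)M_i\le(1-\gamma)M_1+2\gamma M_i\le Z+M_1+2\gamma M_i .
\]
The measure $\bar d-\rho$ is nonnegative and has mass $\gamma h$, so $\ip{\bar d}{Z}\le2R\Delta+\gamma^2hM_1$. Therefore
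\[
\mathsf X\le\ip{\bar d}{Z}+hM_1+2\gamma h\sum_{i\ne1}M_i\le2R\Delta+(1+\gamma^2)h\sum_iM_i ,
\]
where we used $2\gamma\le1+\gamma^2$. Adding the bounds on $\mathsf X$ and $\mathsf Y$ proves the claim, since $h\ge1$.
\end{proof}

\subsection{Lower Bounds and Exact Ranges}

Our instances use a rewarding state that slowly leaks into an absorbing one. The same device shows that the simulation lemma is tight~\citep{lobel}.

\lowerBounds*
\begin{proof}
We use rewards in $\{0,1\}$. Replacing $r$ by $R(2r-1)$ at the end multiplies all advantages and differences of returns by $2R$. Asymptotic notation refers to $\delta\to0$, with $\gamma$ and $\omega$ fixed.

\emph{The instance.}~~There are states $x,y,z$ and actions $\stay,\go,\drop$. In $x$ and $y$, action $\stay$ keeps the state and $\go$ leads to $y$, both with reward $1$. Action $\drop$ leads to $z$ with reward $0$. State $z$ is absorbing with reward $0$, and all policies agree there.

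For (i), we start in $x$ and set $\lambda:=1$. For (ii), we set $\lambda:=\min\{1,1/(\gamma h)\}$ and start in a fourth state $o$. In $o$, action $\stay$ leads to $x$ and $\go$ leads to $y$, both with reward $0$. Action $\drop$ has reward $1$ there, and leads to $z$ with probability $\lambda\gamma h$ and to $x$ otherwise.

Outside $z$, the policies are as follows:
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item every $\pi_i$ with $i\ne1$ plays $\drop$ with probability $\delta$, and $\stay$ otherwise;
\item $\pi_1$ plays $\drop$ with probability $(1+\lambda)\delta$ in $x$ and never elsewhere, and $\stay$ otherwise;
\item $\pi$ plays $\drop$ with probability $\delta$, and $\go$ otherwise.
\end{itemize}

\emph{Full support.}~~For fixed $\delta$, mix the uniform policy into $\pi_1$ with weight $\eta$, and into all the other policies with weight $\eta^2$. The coefficients $\alpha_i$ are bounded rational functions of $\eta$, so they converge as $\eta\to0$. In particular, $\alpha_1(s,\go)=\eta/(\eta+(\omega-1)\eta^2)\to1$ for $s\ne z$. Write the surrogates in the rightmost forms of~\eqref{eq:LU} and~\eqref{eq:LBH}. Every term of~\eqref{eq:U} and~\eqref{eq:BH} is then continuous in the policies and the coefficients. The assumed inequality thus passes to the unmixed policies, with limiting coefficients that sum to one and satisfy $\alpha_1(s,\go)=1$ for $s\neq z$.

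\emph{Values.}~~Staying in $x$ or $y$ while dropping with probability $t$ has value
\[
v(t)=\frac{1-t}{1-\gamma+\gamma t}=h-h^2t+O(t^2).
\]
Since $V_0(x)=V_0(y)=v(\delta)$, we have $Q_0(s,\stay)=Q_0(s,\go)$ in every state. Hence $\pi A_0=0$ and $C=0$, and~\eqref{eq:sizes} gives $J(\pi)=J(\pi_0)$. Also, $\sum_i\delta_i=\delta$. The function $W:=V_0-V_1$ satisfies
\[
W(x)=v(\delta)-v((1+\lambda)\delta)=\lambda h^2\delta+O(\delta^2),\qquad
W(y)=v(\delta)-v(0)=-h^2\delta+O(\delta^2).
\]
The difference $A_1-A_0=W-\gamma pW$ is $O(\delta)$ everywhere and vanishes at $z$. Outside $z$, the target plays $\go$ with probability $1-\delta$. Therefore both $\ip{d_1}{\pi(A_1-A_0)}$ and $\ip{d_1}{\pi(\alpha_1(A_1-A_0))}$ equal $E+O(\delta^2)$, where
\[
E:=\sum_{s\ne z}d_1(s)\big(W(s)-\gamma W(y)\big).
\]
Note that $d_i(y)=0$ for all $i$.

\emph{Part (i).}~~Here $d_1(x)=h+O(\delta)$, so
\[
\omega L^{\Un}=\ip{d_1}{\pi(A_1-A_0)}=(1+\gamma)h^3\delta+O(\delta^2).
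\]
After rescaling the rewards,~\eqref{eq:U} says that $\kappa\delta\ge2R(1+\gamma)h^3\delta+O(\delta^2)$. Divide by $\delta$ and let $\delta\to0$.

\emph{Part (ii).}~~Here $d_0(o)=d_1(o)=1$, and
\[
d_0(x)=\frac{\gamma(1-\lambda\gamma h\delta)}{1-\gamma+\gamma\delta},\qquad
d_1(x)=\frac{\gamma}{1-\gamma+\gamma(1+\lambda)\delta}.
\]
Both equal $\gamma h\big(1-(1+\lambda)\gamma h\delta\big)+O(\delta^2)$. As $d_0$ and $d_1$ have the same mass, they differ by $O(\delta^2)$ at $z$ too, and $\Delta=O(\delta^2)$. Moreover,
\[
W(o)=\delta+\gamma W(x)-\lambda\gamma^2h\delta\,v(\delta)=(1+\lambda\gamma h)\delta+O(\delta^2).
\]
Replace every $d_i$ by $d_1$ in~\eqref{eq:LBH}, at a cost of $O(\delta^2)$. Using $\sum_i\alpha_iA_i=A_0+\alpha_1(A_1-A_0)$ and $\pi A_0=0$, we get
\[
L^{\BH}=E+O(\delta^2)=\big[1+\lambda\gamma h+\gamma h^2+\gamma(\lambda+\gamma)h^3\big]\delta+O(\delta^2).
\]
As in part (i),~\eqref{eq:BH} forces $\kappa$ to be at least $2R$ times the bracket. If $\gamma\le\frac12$, then $\lambda=1$, and $1+\gamma h=h$ reduces the bracket to $h^2+\gamma(1+\gamma)h^3=(1+\gamma^2)h^3$. If $\gamma\ge\frac12$, then $\lambda\gamma h=1$, and the bracket equals $2+(1+\gamma)h^2+\gamma^2h^3$.
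\end{proof}

\exactRange*
\begin{proof}
Theorems~\ref{thr:u} and~\ref{thr:bh} cover $\gamma=0$, so let $\gamma>0$. By Theorem~\ref{thr:u} and Proposition~\ref{prop:lower}(i),~\eqref{eq:U} always holds if and only if $2R(1+\gamma)h^3\le\kappa_0$. This means $h^2\le2$, that is, $\gamma\le1-1/\sqrt2$.

For $\gamma\le\frac12$, Propositions~\ref{prop:refined} and~\ref{prop:lower}(ii) show that~\eqref{eq:BH} always holds if and only if $1+\gamma^2\le2(1-\gamma^2)(1-\gamma)$. The left side increases and the right side decreases on $[0,1]$, so this is equivalent to $\gamma\le\gamma_{\BH}$. For $\gamma>\frac12$, we have $h>2$, and Proposition~\ref{prop:lower}(ii) requires $\kappa>2R(1+\gamma)h^2>\kappa_0$.
\end{proof}

\end{document}
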